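# Chains of Short Cycles and the Existence of Exact Expressions for the Ollivier Curvature in Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ollivier curvature of an edge is the value of a linear programme, and closed formulae for it are often obtained by forbidding certain overlaps between the short cycles through the edge. We determine exactly which forbidden subgraphs lead to a formula. By an *expression* we mean a finite formula built from adjacency indicators, real functions and nested sums over vertices. On a class closed under subgraphs, the curvature is given by an expression if and only if the edges do not support arbitrarily long *chains*, which are explicit strings of squares and pentagons. When an expression exists, arithmetic and maxima are the only functions needed. It follows that forbidding the cycle of length $\ell$ yields an exact expression precisely when $\ell$ is even and at least $6$. We also settle all minor-closed classes, show that the question is decidable for any finite list of forbidden subgraphs, and write down an expression valid in all series-parallel graphs.

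## 1. Introduction

The Ollivier curvature [16] compares the random walks started at the two ends of an edge. It depends only on the two degrees and on the triangles, squares and pentagons through the edge, but it does so by way of an optimisation problem. This obstructs analytical work, for instance in models of quantum gravity whose action is the total curvature [12], and it has prompted a search for classes of graphs in which the optimisation can be done once and for all.

Exact expressions are known for girth at least $6$ [3, 8] and under the hard core condition of Ref. [12]. Kelly [11] showed that the expressions originally proposed by Bhattacharya and Mukherjee [1] for bipartite graphs and for girth $5$ fail, and considered a slightly weaker constraint than the hard core condition. Ref. [11] also argues heuristically that some constraint is indispensable, and notes that a proof would need a definition of a combinatorial expression. Later formulae of wide scope retain an optimal assignment [6, 9] or a minimum cut [14]. The counting formulae of Mijailovic and Petrache [15] assume that suitable matchings or transport plans exist, which they verify in many highly symmetric graphs.

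We ask for *all* the constraints under which an exact expression exists, where a constraint is any list of forbidden subgraphs, rooted at the edge or not. This question does not appear to have been raised. Theorem 11 answers it: the constraint must bound the length of the *chains* of Definition 4, and any such bound suffices.

The criterion is not a bound on how much the short cycles overlap. They may form a subdivision of an arbitrary graph while all chains remain short. Its consequences are also unexpected: forbidding squares or pentagons does not give an expression, but forbidding cycles of length $100$ does.

The closest precedent comes from logic. Elberfeld, Grohe and Tantau [4] proved that first-order and monadic second-order logic agree on a subgraph-closed class exactly when it has bounded tree-depth. We borrow three further ideas: Hanf locality for logics with aggregation [7], the decomposition of weighted matchings by Kao, Lam, Sung and Ting [10], whose relevance to curvature is noted in Ref. [14], and the path argument of Gyárfás [5]. We prove the versions that we use.

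**Notation 1.** Graphs are finite and simple, and $uv$ is an edge of $G$. We write $N(w)$ for the set of neighbours of $w$, $d_w:=|N(w)|$, $m_w:=1/d_w$, and $\rho$ for the graph distance. The ends of the edge are named so that $m_u\geq m_v$.

1. $T:=N(u)\cap N(v)$ and $\triangle_{uv}:=|T|$.
2. $A:=N(u)\setminus(T\cup\{v\})$, $B:=N(v)\setminus(T\cup\{u\})$ and $S:=A\cup T$.
3. The *weight* $\mu(w)$ is $m_u$ on $A$, $m_u-m_v$ on $T$, $m_v$ on $B$ and $0$ elsewhere. It is extended additively to sets.
4. $R$ is the subgraph induced by the vertices, other than $u$ and $v$, that lie on a cycle of length at most $5$ through $uv$. Its components are denoted $R_k$.

The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $[t]_+:=t\vee0$. For a statement $P$, the value $[P]$ is $1$ if $P$ holds and $0$ otherwise.

## 2. Combinatorial Expressions and their Limitations

The Ollivier curvature is $\kappa(u,v):=1-W$, where $W$ is the maximum of the *profit*
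$$m_u\sum_{w\in N(u)}x(w)-m_v\sum_{w\in N(v)}x(w)$$
over $1$-Lipschitz maps $x:G\to\mathbb R$. The constraints are totally unimodular, so $x$ may be taken integral with $x(u)=0$ [1, Lemma 2.2]. As in Ref. [11], let $W_\alpha$ be the maximum over such maps with $x(v)=\alpha$. Then $W=W_{-1}\vee W_0\vee W_1$.

The same three numbers give the curvature $\kappa_\lambda$ of the walk that stays put with probability $\lambda\in[0,1)$, and the Lin–Lu–Yau curvature [13]:
$$\kappa_\lambda=1-\max_\alpha\big((1-\lambda)W_\alpha-\lambda\alpha\big),\qquad \kappa_{LLY}=\lim_{\lambda\to1}\frac{\kappa_\lambda}{1-\lambda}=1-W_{-1}.\tag{1}$$

If $\alpha=1$ then $x\leq1$ on $S$ and $x\geq0$ on $B$. The indicator of $N(u)$ is therefore optimal, and $W_1=1-m_v\triangle_{uv}$. The other two cases are covering problems (compare Refs. [14, 15]). For $s\in S$ and $b\in B$ put
$$\omega_0(s,b):=2-\rho(s,b),\qquad\omega_{-1}(s,b):=2+[s\in A]-\rho(s,b).$$
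An *$\omega_\alpha$-cover* is a map $y:S\cup B\to\mathbb Z_{\geq0}$ with $y(s)+y(b)\geq\omega_\alpha(s,b)$ for all such pairs. Let $\tau_\alpha$ be the least possible weight $\sum_w\mu(w)y(w)$ of an $\omega_\alpha$-cover.

**Lemma 2.** *We have $W_0=\mu(S)+\mu(B)-\tau_0$ and $W_{-1}=\mu(A)+2\mu(B)-m_u-\tau_{-1}$. Hence*
$$\kappa(u,v)=m_v\triangle_{uv}-\Big[\big(1-m_u-m_v-m_v\triangle_{uv}-\tau_0\big)\vee\big(2-(\triangle_{uv}+2)(m_u+m_v)-\tau_{-1}\big)\Big]_+.\tag{2}$$

*Proof.* Let $\alpha\in\{0,-1\}$ and $h(s):=1\wedge(\alpha+\rho(s,v))$, so that $\omega_\alpha(s,b)=h(s)+1-\alpha-\rho(s,b)$. A Lipschitz map with $x(u)=0$ and $x(v)=\alpha$ gives the cover $y(s)=h(s)-x(s)$, $y(b)=x(b)+1-\alpha$. Its profit is
$$\alpha m_u+\sum_{s\in S}\mu(s)h(s)+(1-\alpha)\mu(B)-\sum_w\mu(w)y(w).\tag{3}$$
Conversely, given a cover $y$, define on the component of $uv$
$$x(w):=\rho(w,u)\wedge\big(\alpha+\rho(w,v)\big)\wedge\min_{b\in B}\big(y(b)+\alpha-1+\rho(w,b)\big).$$
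This map is Lipschitz, with $x(u)=0$, $x(v)=\alpha$, $x(b)\leq y(b)+\alpha-1$ and $x(s)\geq h(s)-y(s)$. Its profit is thus at least (3).

For (2), substitute $\mu(A)=1-m_u(1+\triangle_{uv})$, $\mu(B)=1-m_v(1+\triangle_{uv})$ and $\mu(T)=(m_u-m_v)\triangle_{uv}$. ∎

**Definition 3.** *Expressions* are formed in finitely many steps as follows, using variables that range over the vertices.

1. Real constants, $[w=w']$ and $[ww'\in E(G)]$ are expressions.
2. If $\phi_1,\dots,\phi_k$ are expressions and $\Phi:\mathbb R^k\to\mathbb R$ is any function, then $\Phi(\phi_1,\dots,\phi_k)$ is an expression.
3. If $\phi$ is an expression, so is $\sum_{w}\phi$.

The *depth* is the largest number of nested sums. An expression is *elementary* if the only functions used are $+,-,\times,\div$ and $\vee$, with $t/0:=0$. A set of vertices is *definable* if its indicator is an elementary expression, possibly with other vertices as parameters.

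Since $[\phi>0]=[\phi]_+/\phi$, elementary expressions can make comparisons and use logical connectives and quantifiers over vertices. They can also minimise over a vertex, because $\min_w\phi=\sum_w\phi\chi/\sum_w\chi$, where $\chi(w)$ indicates that no vertex gives a smaller value than $w$. In particular $A$, $B$, $T$ and $R$ are definable, and degrees, subgraph counts and the formulae of Refs. [3, 8, 12] are elementary. What is excluded is optimisation over sets or maps, and recursion of unbounded length. Sums over components of unbounded diameter, as in Ref. [1], are treated in Proposition 13.

**Definition 4.** A *chain of length $n$* supported by $uv$ is a subgraph, not necessarily induced, consisting of the edge $uv$ and the following.

1. A path $c_0z_1c_1z_2\cdots z_nc_n$ avoiding $u$ and $v$.
2. For each $i$, an edge from $c_i$ to a vertex $e_i\in\{u,v\}$.
3. Whenever $e_{i-1}=e_i$, a connection from $z_i$ to the other end of $uv$. This is either an edge or a $2$-path with middle vertex $p_i$. The $p_i$ are distinct from each other and from all the vertices above.

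There are thus three types of link: a pentagon, a pair of squares, and a pair of pentagons. Note that squares occur only in pairs.

To show that long chains defeat every expression we need Hanf's locality argument (cf. Ref. [7]). Let $G^\circ$ be obtained from $G$ by deleting all edges at $u$ and $v$, and colouring each vertex according to which of $u,v$ it equals or was adjacent to. Put $r_q:=(3^q-1)/2$.

**Lemma 5.** *Suppose there is a bijection $\theta$ from the vertices of $G^\circ$ to those of $G'^\circ$ such that the rooted coloured balls of radius $r_q$ about $w$ and $\theta(w)$ are always isomorphic. Then each expression $\phi(u,v)$ of depth at most $q$ has the same value in $G$ and $G'$.*

*Proof.* We show that an expression of depth at most $j\leq q$ has the same value at tuples $\bar w$ of $G$ and $\bar w'$ of $G'$ whenever an isomorphism $\iota$ of their $r_j$-neighbourhoods in $G^\circ$ and $G'^\circ$ sends $\bar w$ to $\bar w'$. We use induction on the expression. Only a sum $\sum_w\phi$ needs attention.

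Let $r=r_{j-1}$, so that $r_j=3r+1$. Call $w$ *near* if it is within distance $2r+1$ of the tuple. The $r$-ball of a near vertex lies in the domain of $\iota$, so $\iota$ pairs the near terms of the two sums with equal values.

For any other $w$, the $r$-ball is disjoint from the $r$-neighbourhood of the tuple and not adjacent to it. The term therefore depends only on the isomorphism type of the ball. Each type is equally frequent in the two graphs, by $\theta$, and equally frequent among near vertices, by $\iota$. So the remaining terms can be paired too. ∎

**Counterexample 6.** *For every $q$ there is an $n$ such that every chain of length $n$ has subgraphs $G$ and $G'$, containing $uv$, with the following properties. All expressions $\phi(u,v)$ of depth at most $q$ agree on $G$ and $G'$, and*
$$W_{-1}(G)>W_{-1}(G')\geq W_0(G')\vee W_1(G').$$
*By (1), the two graphs differ in $\kappa$, in every $\kappa_\lambda$ and in $\kappa_{LLY}$.*

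*Proof.* Put $r:=r_q$, $t:=6r+4$, $\ell:=(2t+2)(3^{2t+1}+1)$ and $n:=2\ell+3$.

*The graphs.* List the vertices that the chain attaches to $u$ or $v$, placing $z_i$ or $p_i$ between $c_{i-1}$ and $c_i$ when $e_{i-1}=e_i$. They are attached to $u$ and $v$ alternately. After discarding the first or last if necessary, we have *terminals* $w_1,\dots,w_L$, where $w_1$ is attached to $u$ and $L\geq2\ell+2$ is even. Each terminal has a *kind*: $c$, $z$ or $p$.

Let $P_i$ be the path of the chain from $w_i$ to $w_{i+1}$ that avoids $u$ and $v$. At most one of its ends has kind $z$. If one does, $P_i$ is an edge. Otherwise it is a $2$-path whose middle is not a terminal. The paths $P_{i-1}$ and $P_i$ share their middle exactly when $w_i$ has kind $p$, and nonconsecutive paths are disjoint.

For $J\subseteq\{1,\dots,L-1\}$, let $G_J$ have as vertices $u$, $v$ and the vertices of all the $P_i$. Its edges are $uv$, the attachments of the terminals, and the edges of the $P_i$ with $i\in J$. Then $|A|=|B|=L/2$ and $d_u=d_v=:d$. The retained paths join the terminals into *runs* of consecutive indices. Call a run *long* if it has at least two terminals.

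By the pigeonhole principle there are odd $j<k$ such that the windows $[j-t,j+t]$ and $[k-t,k+t]$ are disjoint, lie in $[1,\ell]$ and carry the same sequence of kinds. Start from $J=\{1,\dots,\ell-1\}$.

- Obtain $G$ by removing $j,j+1,k-1,k$ from $J$. This isolates $w_{j+1}$ and $w_k$. The long runs are $[1,j]$, $[j+2,k-1]$ and $[k+1,\ell]$, and two of them have odd size.
- Obtain $G'$ by removing $j-1,j,k,k+1$. This isolates $w_j$ and $w_{k+1}$. The long runs are $[1,j-1]$, $[j+1,k]$ and $[k+2,\ell]$, all of even size.

*Expressions agree.* Give $w_i$ position $i$, and give a middle vertex the least $i$ for which it lies on $P_i$. Along an edge the position changes by at most $3$, and the two graphs differ only at positions within $2$ of $j$ or $k$. Let $\theta$ exchange, by translation, the vertices with positions within $3r+2$ of $j$ and of $k$, and let it fix all others.

The $r$-ball of a fixed vertex is unaffected by the removals. The $r$-ball of an exchanged vertex has positions within $6r+2$ of $j$ or $k$. In this range, translation carries $G^\circ$ near $j$ to $G'^\circ$ near $k$, and $G^\circ$ near $k$ to $G'^\circ$ near $j$. So Lemma 5 applies.

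*Curvatures differ.* The number $\zeta$ of terminals of kind $z$ in long runs is the same in both graphs. On each long run choose $X\in\{A,B\}$ containing at most half of its terminals, and put
$$y(w):=[w\in X]+[w\text{ has kind }z].$$
Put $y=0$ elsewhere. A pair with $\omega_{-1}\geq1$ lies in a single run, and a pair with $\omega_{-1}=2$ includes a terminal of kind $z$. Hence $y$ is an $\omega_{-1}$-cover, and
$$d\,\tau_{-1}(G)\leq\zeta+\frac{\ell-4}2,\qquad d\,\tau_{-1}(G')\leq\zeta+\frac{\ell-2}2.$$
In $G'$ the long runs split into $(\ell-2)/2$ consecutive pairs. Any cover has sum at least $1$ on each pair, and at least $2$ on a pair containing a terminal of kind $z$. The second bound is therefore an equality, and Lemma 2 gives $W_{-1}(G)>W_{-1}(G')$.

Finally, in $G'$ we have $d\tau_{-1}\leq\ell-2\leq|A|-1$. Thus $dW_{-1}=3|A|-1-d\tau_{-1}\geq2|A|$, whereas $dW_0\leq2|A|$ and $dW_1=|A|+1$. ∎

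## 3. Exact Expressions in the Absence of Long Chains

We now show that chains are the only obstruction. A bound on their length gives little control over $R$ itself, so we cannot solve the programme directly on each $R_k$. Instead we solve it in two stages. The solution of the first stage selects which short cycles matter in the second, and any long string of selected cycles contains a long chain.

**Notation 7.** A set $M\subseteq A\cup B$ is *admissible* if no edge joins $M\cap A$ to $M\cap B$. An *$M$-route* is either

1. an edge $sb$ with $s\in S$, $b\in B$ and exactly one end in $M$, or
2. a path $azb$ with $a\in M\cap A$ and $b\in M\cap B$.

In the second case admissibility gives $z\notin M$, and clearly $z\notin\{u,v\}$. So every edge of a route has exactly one end in $M$.

Let $\Gamma_M$ be the bipartite graph on $S\cup B$ that joins the two ends of each route. Let $\tau_M(U)$ be the least weight of a vertex cover of the induced subgraph $\Gamma_M[U]$, and put $\tau_M:=\tau_M(S\cup B)$. The sets $A$ and $B$ are admissible. The edges of $\Gamma_A$ are those of $G$ between $A$ and $B$, and the edges of $\Gamma_B$ are those of $G$ between $S$ and $B$.

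The next lemma is a vertex-weighted form of the decomposition in Ref. [10].

**Lemma 8.** *Let $C\subseteq A\cup B$ be a minimum weight vertex cover of $\Gamma_A$, and let $M:=(A\cup B)\setminus C$. Then $M$ is admissible, $\tau_0=\tau_B$ and $\tau_{-1}=\tau_A+\tau_M$.*

*Proof.* The first two claims are immediate. The edges of $\Gamma_A$ are the pairs with $\omega_{-1}=2$. Hence $\omega_{-1}(s,b)-1_C(s)-1_C(b)\leq1$, with equality exactly on the edges of $\Gamma_M$. Adding $1_C$ to the indicator of a cover of $\Gamma_M$ gives $\tau_{-1}\leq\tau_A+\tau_M$.

Conversely, take an optimal $\omega_{-1}$-cover $y$ with values in $\{0,1,2\}$. Put
$$D:=\{w\in C:y(w)=0\},\qquad D':=\{w\notin C:y(w)=2\}.$$
Every $\Gamma_A$-neighbour of a vertex of $D$ has $y=2$. So $(C\setminus D)\cup D'$ covers $\Gamma_A$, and $\mu(D')\geq\mu(D)$.

The map $y':=y+1_D-1_{D'}$ therefore has weight at most $\tau_{-1}$, and $y'\geq1_C$. It is still a cover. Indeed $y'=1$ on $D'$, and if a pair with $\omega_{-1}=2$ has one end in $D'$, its other end is in $C$. The support of $y'-1_C$ now covers $\Gamma_M$, so $\tau_M\leq\tau_{-1}-\tau_A$. ∎

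The *components* of a family $\mathcal F$ of routes are the subfamilies that make up the components of its union. Let $\mathcal F-z$ consist of the routes of $\mathcal F$ avoiding $z$. We say that only the empty family has *rank* at most $0$, and that $\mathcal F$ has rank at most $k+1$ if for each component $\mathcal K$ there is a vertex $z$ such that $\mathcal K-z$ has rank at most $k$. By induction on $k$, passing to a subfamily cannot increase the rank. Consequently $\operatorname{rank}\mathcal F\leq1+\operatorname{rank}(\mathcal F-z)$ for every $z$.

**Lemma 9.** *Suppose that $uv$ supports no chain of length $n$. Let $M$ be admissible and let $\mathcal F$ be any family of $M$-routes, with union $F$.*

1. *Two vertices of $M$ in the same component of $F$ are at distance at most $2n-2$ in $F$. In particular each component has diameter at most $2n$.*
2. *$\mathcal F$ has rank at most $6n$.*

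*Proof.* 1. A geodesic of $F$ between vertices of $M$ has the form $c_0z_1c_1\cdots z_gc_g$, with $c_i\in M$ and $z_i\notin M$. Put $e_i=u$ if $c_i\in A$ and $e_i=v$ if $c_i\in B$. Among the geodesics with the given ends, choose one with the fewest indices $i$ such that $e_{i-1}=e_i$. We extend it to a chain, which forces $g\leq n-1$.

Suppose $e_{i-1}=e_i$. The edge $c_iz_i$ lies on a route of $\mathcal F$. If it is itself a route, then $z_i$ is adjacent to the other end of $uv$. Otherwise the route is $c_iz_ip_i$, where $p_i\in M$ is adjacent to the other end of $uv$ and not to $e_i$.

The vertex $p_i$ is not on the geodesic, since it differs from $c_{i-1}$ and $c_i$ and a geodesic has no chords. Suppose $p_i=p_j$ with $i<j$. Then $z_i$ and $z_j$ are at distance $2$ in $F$, so $j=i+1$. Replacing $c_i$ by $p_i$ gives a geodesic with two fewer indices of the kind minimised, a contradiction. So the $p_i$ are distinct and we have a chain.

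2. Call a sequence of routes $f_0,\dots,f_j$ a *string* if consecutive members meet and nonconsecutive members are disjoint. Label each vertex of its union by the least $i$ for which it lies on $f_i$. Labels change by at most $1$ along an edge, so $f_0$ and $f_j$ are at distance at least $j-1$ in the union. Both contain vertices of $M$. Part 1, applied to the string, gives $j\leq2n-1$.

We prove the following by induction on $j$. *If $\mathcal K$ is a connected family, $f$ is a route meeting its union, and there is no string $f,f_1,\dots,f_j$ with $f_1,\dots,f_j\in\mathcal K$, then $\operatorname{rank}\mathcal K\leq3j$.* For $j=1$ the hypothesis cannot hold.

For $j>1$, let $\mathcal K'$ be a component of the family of routes in $\mathcal K$ that are disjoint from $f$. Since $\mathcal K$ is connected and $\mathcal K'\neq\mathcal K$, some $f'\in\mathcal K\setminus\mathcal K'$ meets the union of $\mathcal K'$. It meets $f$, as otherwise it would belong to $\mathcal K'$. Any string that starts at $f'$ and continues in $\mathcal K'$ can thus be prefixed by $f$. By induction $\operatorname{rank}\mathcal K'\leq3(j-1)$. Since $f$ has at most three vertices, $\operatorname{rank}\mathcal K\leq3j$.

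Now apply this to each component of $\mathcal F$, with $j=2n$ and $f$ any of its routes. ∎

**Lemma 10.** *Fix $n$ and definable sets $M$ and $U\subseteq S\cup B$. There is an elementary expression that equals $\tau_M(U)$ whenever $M$ is admissible and $uv$ supports no chain of length $n$.*

*Proof.* Let $\mathcal F(U)$ be the family of $M$-routes with both ends in $U$. For a vertex $z$, let $\mathcal D(z)$ consist of the four sets $X\cup Y$ with
$$X\in\big\{\{z\},\,N_{\Gamma_M}(z)\big\},\qquad Y\in\big\{N(z)\cap M\cap A,\;N(z)\cap M\cap B\big\}.$$
Here $N_{\Gamma_M}(z)=\emptyset$ if $z\notin S\cup B$. The two choices of $X$ are completely joined to each other in $\Gamma_M$, and so are the two choices of $Y$. For every $U'\subseteq S\cup B$ it follows that:

(a) each vertex cover of $\Gamma_M[U']$ contains $D\cap U'$ for some $D\in\mathcal D(z)$;

(b) for each $D\in\mathcal D(z)$, no route of $\mathcal F(U'\setminus D)$ has $z$ as an end or as its middle.

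Let $E_0[U]$ be the weight of the set of ends of routes in $\mathcal F(U)$, and define
$$E_{k+1}[U]:=\sum_K\;\min_z\;\min_{D\in\mathcal D(z)}\Big(\mu(U\cap K\cap D)+E_k\big[(U\cap K)\setminus D\big]\Big),\tag{4}$$
where $K$ runs over the vertex sets of the components of $\mathcal F(U)$.

We claim that $E_k[U]\geq\tau_M(U)$, with equality if $\mathcal F(U)$ has rank at most $k$. This is clear for $k=0$. In general $\tau_M(U)=\sum_K\tau_M(U\cap K)$. By induction, each bracket in (4) is at least the weight of some cover of $\Gamma_M[U\cap K]$, which gives the inequality.

For equality, take a component $\mathcal K$ with vertex set $K$, and a vertex $z$ with $\operatorname{rank}(\mathcal K-z)\leq k$. Choose $D$ by applying (a) to an optimal cover of $\Gamma_M[U\cap K]$. By (b) we have $\mathcal F((U\cap K)\setminus D)\subseteq\mathcal K-z$, so by induction this bracket equals $\tau_M(U\cap K)$. The claim follows, and part 2 of Lemma 9 gives $\tau_M(U)=E_{6n}[U]$.

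It remains to check that $E_k[U]$ is given by an elementary expression for each definable $U$. Let $K(w)$ be the vertex set of the component containing $w$, taken to be empty if $w$ lies on no route of $\mathcal F(U)$. By part 1 of Lemma 9, $K(w)$ is definable using paths of length at most $2n$. A sum $\sum_K\psi(K)$ can then be written $\sum_w\psi(K(w))/|K(w)|$. Each of the four sets $(U\cap K(w))\setminus D$ is definable with the extra parameters $w$ and $z$. Induction on $k$ completes the proof. ∎

**Theorem 11.** *Let $\mathcal C$ be a class of graphs with a marked edge $uv$, closed under taking subgraphs that contain $uv$. The following are equivalent.*

1. *A single elementary expression equals $\kappa(u,v)$ throughout $\mathcal C$.*
2. *A single expression equals $\kappa(u,v)$ throughout $\mathcal C$.*
3. *For some $n$, the edge $uv$ supports no chain of length $n$ in any member of $\mathcal C$.*

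*The same holds for each $\kappa_\lambda$ and for $\kappa_{LLY}$. If $\mathcal C$ consists of all edges of the graphs in a subgraph-closed class, these conditions are also equivalent to the existence of an expression for the total curvature $\sum_{uv\in E(G)}\kappa(u,v)$.*

*Proof.* Trivially 1 implies 2, and 2 implies 3 by Counterexample 6.

Assume 3. The choice of which end to call $u$ is made by comparing degrees, which is elementary. Lemma 10 gives elementary expressions for $\tau_A$ and $\tau_B$. By Lemmas 2, 8 and 10 and equation (1), it now suffices to find a *definable* minimum cover $C$ of $\Gamma_A$.

The weights on $A\cup B$ are positive, so each minimum cover in $A\cup B$ has the form $(A\setminus X)\cup N_{\Gamma_A}(X)$, where $X\subseteq A$ minimises $\mu(N_{\Gamma_A}(X))-\mu(X)$. This function is submodular, so its minimisers are closed under intersection. The least minimiser consists of the vertices of $A$ that lie in no minimum cover:
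$$X_0=\big\{a\in A:\ m_u+\tau_A\big((S\cup B)\setminus\{a\}\big)>\tau_A\big\}.$$
Lemma 10, with $a$ as a parameter, shows that $X_0$ is definable. Hence so is $C=(A\setminus X_0)\cup N_{\Gamma_A}(X_0)$, which proves 1.

An expression for $\kappa$ can be summed over the edges to give the total curvature. Conversely, in Counterexample 6 every vertex other than $u$ and $v$ has degree at most $3$, whereas both ends of an edge supporting a chain of length $5$ have degree at least $4$. So the expression just constructed, with $n=5$, gives the curvature of every edge other than $uv$. Subtracting these terms from an expression for the total curvature would give an expression for $\kappa(u,v)$ valid on the graphs of Counterexample 6. This is impossible if 3 fails. ∎

In a bipartite graph the chains are simply the paths of even length in $R$. In general, condition 3 is much weaker than a bound on such paths. Take any graph $H$ without isolated vertices and join its vertices to $u$. Replace each edge $ww'$ of $H$ by a path $w\,z\,b\,a\,z'\,b'\,z''\,w'$, with $a$ joined to $u$ and with $b$ and $b'$ joined to $v$. Then $R$ is a subdivision of $H$. However, the only $2$-paths in $R$ with both ends in $A\cup B$ are those of the forms $wzb$, $az'b'$ and $b'z''w'$, so there is no chain of length $5$.

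## 4. Particular Constraints

The *double fan* $F_n$ consists of a path on $n$ vertices and two further adjacent vertices, each joined to the whole path.

**Corollary 12.**

1. *The graphs with no cycle of length $\ell$ admit an expression for $\kappa$ if and only if $\ell$ is even and $\ell\geq6$.*
2. *A minor-closed class admits an expression for $\kappa$ if and only if it omits some double fan. Thus $K_4$-minor-free and $K_{2,t}$-minor-free graphs admit one, and planar graphs do not.*
3. *Given a finite list of forbidden subgraphs, it is decidable whether the graphs avoiding them admit an expression for $\kappa$.*

*Proof.* 1. The *square chain*, in which every $e_i=u$ and every $z_i$ is adjacent to $v$, is bipartite. The *pentagon chain*, in which the $e_i$ alternate, has girth $5$. These settle odd $\ell$ and $\ell=4$.

Let $\ell=2k\geq6$, and suppose that a chain of length $10k$ has no cycle of length $2k$. If $e_i=e_{i+k-1}$, the segment from $c_i$ to $c_{i+k-1}$ closes up to such a cycle. Hence $e_{i+k-1}\neq e_i$ for all $i$, and the sequence has period $2k-2$. Extend it periodically to all integers.

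Say that a gap $g\in\{1,\dots,k\}$ *occurs* if $e_i\neq e_{i+g}$ for some $i$. By periodicity, each half of the chain then contains a $u$–$v$ path of length $2g+2$ that avoids the central vertex $c_{5k}$. So two occurring gaps cannot sum to $k-2$. The gap $1$ certainly occurs.

If $k\geq4$, the gap $k-3$ does not occur, and so $e_{i+2}\neq e_i$ for all $i$. The sequence is then $\dots uuvvuuvv\dots$, and $4$ divides $k-3$. But now the gaps $2$ and $k-4$ both occur, a contradiction.

If $k=3$, the sequence has this form directly, and we may assume $(e_0,e_1,e_2,e_3)=(u,u,v,v)$. If $p_1$ is present, then $vp_1z_1c_1z_2c_2$ is a hexagon. If $p_3$ is present, then $up_3z_3c_2z_2c_1$ is one. Otherwise $uc_1z_1vc_2z_3$ is one.

2. The planar graph $F_{2n+1}$ contains the square chain of length $n$. Conversely, in a chain of length $2n$ take for each odd $i$ the set $\{c_{i-1},z_i,c_i,z_{i+1}\}$, together with $p_i$ if present. These sets are disjoint and connected, consecutive ones are adjacent, and each is adjacent to both $u$ and $v$. Contracting them gives $F_n$. For the examples, note that $F_2=K_4$ and $K_{2,t}\subseteq F_t$.

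3. Encode a chain by the word that records, for each link, $e_{i-1}$ and the type of the link. Apart from $u$, $v$ and $c_0$, each letter contributes at most three vertices, and adjacency is determined by equal or consecutive positions. Being the code of a chain that avoids the given subgraphs is therefore a first-order property of words. By Büchi's theorem [2], one can construct a finite automaton accepting exactly the words with such a property. Condition 3 of Theorem 11 says that its language is finite, and this is decidable. ∎

The expressions proposed in Ref. [1] contain sums over the components $R_k$. We do not classify all constraints for this larger language, but the two lists above are unaffected by it.

**Proposition 13.** *Parts 1 and 2 of Corollary 12 remain true if $[w\text{ and }w'\text{ lie in the same }R_k]$ is admitted as an expression.*

*Proof.* When $R$ is connected, the new indicator is $[w\in R][w'\in R]$, which is already an expression. It therefore suffices to make $R$ connected in both graphs of Counterexample 6, without leaving the class.

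*Double fans.* Start from the square chain. For each $i\notin J$ with $1\leq i<L$, join $w_i$ to $w_{i+1}$ by a path with two new interior vertices. Make these adjacent to both $u$ and $v$, and give them position $i$. The result is a subgraph of a double fan, and $R$ is a path. The new vertices have weight $0$ and do not alter distances between $A$ and $B$. So $d\tau_{-1}$ is unchanged, where $d$ now denotes the new common degree.

*Girth $5$.* Start from the pentagon chain. Join the last middle vertex of each of the first two long runs to the first middle vertex of the next. The girth remains $5$ and $\tau_{-1}$ is unchanged.

*Bipartite graphs.* Start from the square chain. Add vertices $a^*$ to $A$ and $b^*$ to $B$, and join $b^*$ to all of $A$. Setting $y(b^*)=2$ shows that $d\tau_{-1}$ grows by at most $2$. The extra pair $a^*b^*$ shows that it grows by exactly $2$ in $G'$. In Lemma 5, delete and record the edges at $b^*$ as for $u$ and $v$.

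In each case the edges of $G^\circ$ and $G'^\circ$ still change position by at most $3$, and the alterations near $j$ and $k$ correspond under translation. So the same definition of $\theta$ applies. Also $d_u=d_v$ and $d\tau_{-1}(G')\leq|A|-1$ still hold, so the final inequalities of Counterexample 6 persist. ∎

The expression (4) grows quickly with $n$, but it is short when one vertex meets all the squares and pentagons of each component.

**Notation 14.** For a vertex $z$ and $i\in\{1,2\}$, let $a_i$ and $b_i$ be the total weights of the vertices of $A$ and $B$, respectively, at distance $i$ from $z$. Let $t_1:=\mu(T\cap N(z))$. Define $\sigma_0(z)$ and $\sigma_{-1}(z)$ as follows.

| | $\sigma_0(z)$ | $\sigma_{-1}(z)$ |
|---|---|---|
| $z\in A$ | $m_u\wedge b_1$ | $(2b_1+b_2)\wedge(m_u+b_1)\wedge(2m_u+a_1)$ |
| $z\in B$ | $m_v\wedge(a_1+t_1)$ | $(2a_1+a_2+t_1)\wedge(m_v+a_1)\wedge(2m_v+b_1)$ |
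| $z\in T$ | $(m_u-m_v)\wedge b_1$ | $(m_u-m_v+a_1)\wedge b_1$ |
| otherwise | $0$ | $a_1\wedge b_1$ |

**Proposition 15.** *Suppose that each $R_k$ has a vertex $z_k$ lying on every square and pentagon through $uv$ that meets $R_k$. Then $\kappa(u,v)$ is given by (2), with*
$$\tau_0=\sum_k\sigma_0(z_k),\qquad\tau_{-1}=\sum_k\sigma_{-1}(z_k).$$
*The hypothesis holds at every edge of a series-parallel ($K_4$-minor-free) graph. It also holds under the constraint $|R_k\cap(N(u)\cup N(v))|\leq2$ of Ref. [11].*

*Proof.* A pair with $\omega_\alpha>0$ lies on a square or pentagon through $uv$, so both covering problems split over the $R_k$. Consider such a pair in $R_k$ that does not include $z_k$. It consists of a neighbour of $z_k$ in $A$ and a neighbour of $z_k$ in $B$. Any two such neighbours are at distance exactly $2$, since an edge between them would give a square avoiding $z_k$. These pairs therefore form a complete bipartite graph, on which $\omega_0=0$ and $\omega_{-1}=1$. All other constraints involve $z_k$.

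Now minimise over $y(z_k)\in\{0,1,2\}$. For example, if $z_k\in A$ and $\alpha=-1$, the three values give the least weights $2b_1+b_2$, $m_u+b_1$ and $2m_u+(a_1\wedge b_1)$. Their minimum is the entry in the table. The case $z_k\in B$ is symmetric, except that $y(z_k)=0$ also forces $y\geq1$ on $T\cap N(z_k)$. Every remaining entry is the weight of the lighter side of a complete bipartite graph.

Suppose $G$ has no $K_4$ minor. Two internally disjoint $u$–$v$ paths through $R_k$, together with $uv$ and a path joining them in $R_k$, would form such a minor. So Menger's theorem supplies $z_k$. Under the constraint of Ref. [11], any vertex of $R_k\cap(N(u)\cup N(v))$ will do, since each square or pentagon meeting $R_k$ contains two of them. ∎

Proposition 15 also corrects the final expression of Ref. [11], whose coefficient $2m_u-3m_v$ is in error. Take $N(u)=\{v,t,a\}$ and $N(v)=\{u,t,b,b',b''\}$, with the edge $tb$ and a path $azb'$ through a new vertex $z$. Then $\tau_0=2/15$, $\tau_{-1}=1/3$ and $\kappa(u,v)=1/15$, whereas the expression printed there is not positive.

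## References

[1] B. B. Bhattacharya and S. Mukherjee. Exact and asymptotic results on coarse Ricci curvature of graphs. *Discrete Math.* 338 (2015), 23–42. arXiv:1306.6741.

[2] J. R. Büchi. Weak second-order arithmetic and finite automata. *Z. Math. Logik Grundlagen Math.* 6 (1960), 66–92.

[3] H. J. Cho and S.-H. Paeng. Ollivier's Ricci curvature and the coloring of graphs. *European J. Combin.* 34 (2013), 916–922.

[4] M. Elberfeld, M. Grohe and T. Tantau. Where first-order and monadic second-order logic coincide. arXiv:1204.6291.

[5] A. Gyárfás. Problems from the world surrounding perfect graphs. *Zastos. Mat.* 19 (1987), 413–441.

[6] M. Hehl. Ollivier-Ricci curvature of regular graphs. arXiv:2407.08854.

[7] L. Hella, L. Libkin, J. Nurmonen and L. Wong. Logics with aggregate operators. *J. ACM* 48 (2001), 880–907.

[8] J. Jost and S. Liu. Ollivier's Ricci curvature, local clustering and curvature-dimension inequalities on graphs. *Discrete Comput. Geom.* 51 (2014), 300–322.

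[9] J. Jung, Y. S. Kwon, S. Lee and J. Park. A combinatorial approach to α-Ricci and Lin-Lu-Yau Ricci curvatures on graphs. arXiv:2606.24261.

[10] M.-Y. Kao, T.-W. Lam, W.-K. Sung and H.-F. Ting. A decomposition theorem for maximum weight bipartite matchings. *SIAM J. Comput.* 31 (2001), 18–26.

[11] C. Kelly. Exact expressions and reduced linear programmes for the Ollivier curvature in graphs. arXiv:1909.12156.

[12] C. Kelly, C. A. Trugenberger and F. Biancalana. Self-assembly of geometric space from random graphs. arXiv:1901.09870.

[13] Y. Lin, L. Lu and S.-T. Yau. Ricci curvature of graphs. *Tohoku Math. J.* 63 (2011), 605–627.

[14] G. Micaletto. The min-cut formulation of Ollivier-Ricci curvature. arXiv:2611.32528.

[15] V. Mijailovic and M. Petrache. Lin-Lu-Yau curvature by counting: closed formulas at pairs of vertices. arXiv:2612.06772.

[16] Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.* 256 (2009), 810–864.
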